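\documentclass[11pt,reqno]{amsart}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={(\arabic*)}}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbf{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\tb}{{\bar\theta}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\numberwithin{equation}{section}

\begin{document}
\title[A Converse for Shifted R\'enyi Divergence]{A Converse Theorem for Shifted R\'enyi Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shifted R\'enyi divergences bound how far apart two laws can remain after a sequence of contractions and Gaussian noise. We construct one whose bound is tight for every pair of laws on $\R^d$, $d\ge7$, and every order $q\ge1$, up to universal constant factors in the divergence and in the noise variance. It obeys shift reduction with no loss of order, and between isotropic Gaussians of equal covariance it is attained by a shift of the mean. Tightness follows from a universality theorem. For any two laws on a Polish metric space, seven random Lipschitz statistics observed once in Gaussian noise retain, up to the same constants, as much of every $f$-divergence as any Markov kernel with Gaussian R\'enyi regularity. One statistic does not suffice.
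\end{abstract}

\maketitle

\section{Introduction}

In \cite{Agg}, Aggarwal settles a conjecture of Altschuler and Chewi \cite[Conjecture B.1]{AC} about the Orlicz--Wasserstein shifted R\'enyi divergence of two Gaussians. Moving the mean is the best shift when $q=1$, and in the nondegenerate regime it is never the best shift when $q>1$. Shifted divergences were introduced by Feldman, Mironov, Talwar and Thakurta \cite{FMTT} to bound the divergence between two runs of a noisy algorithm, and exact values tell us how much such a bound gives away. So a more basic question stands behind the conjecture. Given \emph{any} two initial laws, how large can the final divergence be, and is there a shifted divergence that computes it? We answer this question up to universal constants. We first fix the notation.

Let $\X$ be a Polish metric space. It embeds isometrically in a Banach space, so we write $\norm{x-y}$ for its distance. We write $\mu(u)=\int u\,d\mu$, and $\Phi$ is the standard normal distribution function. For $\lambda>0$, the hockey-stick divergence of two probability measures is
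$$H_\lambda(\mu\|\nu):=\sup_A\big(\mu(A)-\lambda\nu(A)\big)-(1-\lambda)_+ .$$
It is nonnegative and satisfies $H_\lambda(\mu\|\nu)=\lambda H_{1/\lambda}(\nu\|\mu)$. For convex $f:(0,\infty)\to\R$ with $f(1)=0$, the $f$-divergence has the representation \cite{LV}
\begin{equation}\label{eq:rep}
D_f(\mu\|\nu)=\int_{(0,\infty)} H_\lambda(\mu\|\nu)\,f''(d\lambda).
\end{equation}
The R\'enyi divergence of order $q>1$ is $R_q=\frac1{q-1}\log(1+D_f)$ with $f(L)=L^q-1$, and $R_1=D_f$ with $f(L)=L\log L$.

A \emph{contractive noisy iteration of variance $t$} on $\R^d$ is a finite composition of steps $x\mapsto\phi_k(x)+N(0,\sigma_k^2I_d)$, with $1$-Lipschitz maps $\phi_k$, independent noises, and $\sum_k\sigma_k^2=t$. More generally, call a Markov kernel $K$ from $\X$ to a Polish space \emph{$t$-regular} if
\begin{equation}\label{eq:regular}
R_q(\delta_xK\|\delta_yK)\le\frac{q\norm{x-y}^2}{2t}\qquad\text{for all }x,y\in\X\text{ and all }q>1.
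\end{equation}
This class contains the contractive noisy iterations of variance $t$ \cite{FMTT}. It contains the time-$t$ kernel of $dX=-\nabla V(X)\,dt+dB$ for smooth convex $V$, by Wang's Harnack inequality \cite{Wang,ACI}. For the Hamming distance between data sets, it consists of the $\frac1{2t}$-zero-concentrated differentially private mechanisms \cite{BS}.

The shifts of \cite{FMTT,AC} are limited by a norm of the displacement. We instead allow any displacement and charge for it by revealing its length in Gaussian noise. A \emph{shift} is a pair $(\alpha,\beta)$ of probability measures on $\X\times\X$ such that $\alpha$ has first marginal $\mu$ and $\beta$ has second marginal $\nu$. For $t>0$ and an independent $Z\sim N(0,1)$, let
\begin{align*}
\hat\alpha&=\operatorname{law}\big(X,Y,\norm{X-Y}+\sqrt t\,Z\big),&&(X,Y)\sim\alpha,\\
\hat\beta&=\operatorname{law}\big(X,Y,\sqrt t\,Z\big),&&(X,Y)\sim\beta.
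\end{align*}
Define
$$H_\lambda^{[t]}(\mu\|\nu):=\inf_{(\alpha,\beta)}H_\lambda(\hat\alpha\|\hat\beta),\qquad
D_f^{[t]}(\mu\|\nu):=\int_{(0,\infty)} H^{[t]}_\lambda(\mu\|\nu)\,f''(d\lambda).$$
The \emph{shifted R\'enyi divergence} $R_q^{[t]}$ is obtained from $D_f^{[t]}$ as $R_q$ is from $D_f$. Note that the shift may depend on $\lambda$. The superscript $[0]$ denotes the unshifted divergence. Our main result is the following.

\begin{theorem}\label{thm:main}
There is a universal constant $c\in(0,1)$ with the following property. Let $\mu,\nu$ be probability measures on a Polish metric space $\X$ and let $t>0$. For $\phi:\X\to\R^7$ write $\mu^\phi=(\phi_\#\mu)*N(0,ctI_7)$. Then there is a random $1$-Lipschitz map $\phi:\X\to\R^7$, whose law depends only on $\X,\mu,\nu,t$, such that
\begin{equation}\label{eq:main}
\ee_\phi\, D_f(\mu^\phi\|\nu^\phi)\ \ge\ c\,\max\Big\{D_f^{[t]}(\mu\|\nu),\ \sup_{K\ t\text{-regular}}D_f(\mu K\|\nu K)\Big\}
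\end{equation}
for every convex $f$ with $f(1)=0$. With $k$ adaptively chosen observations of this form of the same point, the laws of the transcript (the maps and the observed values) satisfy \eqref{eq:main} with the leading factor $c$ replaced by $1-(1-c)^k$.
\end{theorem}

By Blackwell's theorem \cite{Bla}, \eqref{eq:main} has an operational meaning. Fix any $t$-regular $K$. From $\phi$ and one noisy value of $\phi(X)$ one can produce, with probability $c$, a sample whose law is $\mu K$ if $X\sim\mu$ and $\nu K$ if $X\sim\nu$, and otherwise report failure. Thus a seven-dimensional Gaussian mechanism is, up to constants, an optimal concentrated-private test between two arbitrary laws on data sets, at all significance levels at once. For shifted divergences we obtain the following converse.

\begin{corollary}\label{cor:main}
Let $\mu,\nu$ be probability measures on $\R^d$ with $d\ge7$, let $t>0$ and let $1\le q<\infty$. Then
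$$c\,R_q^{[t/c]}(\mu\|\nu)\ \le\ \sup_P R_q(\mu P\|\nu P)\ \le\ R_q^{[t]}(\mu\|\nu),$$
where $P$ ranges over the contractive noisy iterations of variance $t$. The lower bound needs only one-step iterations, and for $q>1$ it may be replaced by $R_q^{[t/c]}(\mu\|\nu)-\frac{\log(1/c)}{q-1}$.
\end{corollary}

Hence no bound valid for all such iterations improves on $R_q^{[t]}$, beyond these constants, on even one pair of laws. The Orlicz--Wasserstein bound does not have this property, as we show at the end of Section~\ref{sec:upper}.

The upper bound is the easy direction, and its ingredients are familiar. Pairs $(\alpha,\beta)$ are the semi-couplings of unbalanced transport \cite{CPSV}. For point masses the bound is the Gaussian differential privacy \cite{DRS} of noisy iterations, due to Bok, Su and Altschuler \cite{BSA}. Other upper bounds for general initial laws include the convexity principle of \cite{ACI} and the inequalities of Baudoin and Eldredge \cite{BE} for divergences that interpolate between R\'enyi and transport costs. The tightness statements that we know of in this literature concern particular pairs, such as point masses or Gaussians. In private testing, the closest result is that of Canonne, Kamath, McMillan, Smith and Ullman \cite{CKMSU}, who find a test with optimal sample complexity, up to constants, for two product laws under pure differential privacy.

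The lower bound is where the work lies. For a single $\lambda$, one real Lipschitz statistic is optimal (Lemma~\ref{lem:dual}). But an $f$-divergence involves every $\lambda$, and the optimal statistics must then share one Lipschitz budget. Section~\ref{sec:one} shows that a real-valued map cannot serve them all.

Two known facts will be needed. The first is the Neyman--Pearson lemma for Gaussians. The second is Wu's bi-Lipschitz embedding of the Grushin plane in $\R^3$ \cite{Wu}, which sharpens a theorem of Seo \cite{Seo}. We state it using the standard estimate for the Grushin distance \cite{Bel}.

\begin{lemma}\label{lem:NP}
If $G\sim N(0,I_k)$, $v\in\R^k$ and $h:\R^k\to[0,1]$ is measurable, then $\Phi^{-1}(\ee h(G+v))\le\Phi^{-1}(\ee h(G))+\norm v$.
\end{lemma}

\begin{lemma}\label{lem:wu}
For distinct points $z=(\Lambda,s)$ and $z'=(\Lambda',s')$ of $\R^2$ put
$$\varrho(z,z')=|\Lambda-\Lambda'|+\frac{|s-s'|}{|\Lambda|+|\Lambda'|+\sqrt{|s-s'|}},$$
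and put $\varrho(z,z)=0$. There are a constant $C$ and a map $\iota:\R^2\to\R^3$ with closed image such that $C^{-1}\varrho(z,z')\le\norm{\iota(z)-\iota(z')}\le C\varrho(z,z')$.
\end{lemma}

\section{The upper bound}\label{sec:upper}

Everything in this section follows from a duality formula of Kantorovich--Rubinstein type.

\begin{lemma}\label{lem:dual}
For $t,\lambda>0$,
$$H_\lambda^{[t]}(\mu\|\nu)=\sup_{a}\int\Phi\big(a/\sqrt t\big)\,d(\mu-\lambda\nu)-(1-\lambda)_+,$$
where $a$ ranges over the $1$-Lipschitz functions $\X\to\R$.
\end{lemma}

\begin{proof}
Rescale so that $t=1$, and omit the term $(1-\lambda)_+$ on both sides. For any shift, the event $\{(x,y,z):z+a(y)\ge0\}$ has $\hat\beta$-measure $\nu(\Phi(a))$ and $\hat\alpha$-measure at least $\mu(\Phi(a))$. This proves $\ge$.

For $\le$, first let $\X$ be compact, and allow $\mu,\nu$ to be finite measures. The shifts form a weakly compact convex set. By the minimax theorem, the left side equals $\sup_h\inf_{(\alpha,\beta)}[\hat\alpha(h)-\lambda\hat\beta(h)]$, where $h:\X^2\times\R\to[0,1]$ is continuous. Put $A(x,y)=\ee h(x,y,\norm{x-y}+Z)$ and $B(x,y)=\ee h(x,y,Z)$. The inner infimum is
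$$\int\min_yA(x,y)\,\mu(dx)-\lambda\int\max_xB(x,y)\,\nu(dy).$$
The function $a(x)=\inf_y[\Phi^{-1}(\max_{x'}B(x',y))+\norm{x-y}]$ is $1$-Lipschitz, or is identically $\pm\infty$ and so a limit of constants. Lemma~\ref{lem:NP} gives $\min_yA(x,y)\le\Phi(a(x))$, and clearly $\Phi(a(y))\le\max_xB(x,y)$. This proves the compact case.

In general, restrict $\mu$ and $\nu$ to a compact set that carries all but $\varepsilon$ of each. Complete a shift of the restrictions by placing the remaining mass on the diagonal, and extend Lipschitz functions to $\X$. The total error is at most $(1+\lambda)\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\mu,\nu$ be probability measures on $\R^d$, let $f$ be convex with $f(1)=0$, and let $t\ge0$ and $\sigma,L>0$.
\begin{enumerate}
\item If $\phi$ is $L$-Lipschitz, then $D_f^{[t]}(\phi_\#\mu\|\phi_\#\nu)\le D_f^{[t/L^2]}(\mu\|\nu)$.
\item $D_f^{[t]}\big(\mu*N(0,\sigma^2I_d)\,\big\|\,\nu*N(0,\sigma^2I_d)\big)\le D_f^{[t+\sigma^2]}(\mu\|\nu)$.
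\item For $t>0$ and all $q\ge1$,
$$R_q^{[t]}\big(N(x,\sigma^2I_d)\,\big\|\,N(0,\sigma^2I_d)\big)=\frac{q\norm x^2}{2(\sigma^2+t)},$$
and one deterministic shift of the mean is optimal for every $\lambda$.
\end{enumerate}
In particular, $D_f(\mu P\|\nu P)\le D_f^{[t]}(\mu\|\nu)$ for every contractive noisy iteration $P$ of variance $t$.
\end{theorem}

\begin{proof}
It suffices to treat each $H_\lambda$. For $t=0$, (1) is data processing and (2) follows from Lemmas~\ref{lem:NP} and~\ref{lem:dual}. Let $t>0$ and use Lemma~\ref{lem:dual}. Then (1) holds because $a\circ\phi/L$ is $1$-Lipschitz.

For (2), put $u(x)=\ee\,\Phi(a(x+\sigma G)/\sqrt t)=\pp(a(x+\sigma G)+\sqrt tZ\ge0)$. With $v=(x-y)/(t+\sigma^2)$,
$$a(x+\sigma G)+\sqrt tZ\le a\big(y+\sigma(G+\sigma v)\big)+\sqrt t\big(Z+\sqrt t\norm v\big).$$
The Gaussian vector $(G,Z)$ has been moved by a vector of length $\norm{x-y}/\sqrt{t+\sigma^2}$. So $\sqrt{t+\sigma^2}\,\Phi^{-1}(u)$ is $1$-Lipschitz by Lemma~\ref{lem:NP}, which gives (2).

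For (3), let $v=tx/(t+\sigma^2)$, $\alpha=\operatorname{law}(X,X-v)$ and $\beta=\operatorname{law}(Y+v,Y)$, where $X\sim N(x,\sigma^2I_d)$ and $Y\sim N(0,\sigma^2I_d)$. Then $\hat\alpha,\hat\beta$ are Gaussians of equal covariance at squared standardized distance
$$\frac{\norm{x-v}^2}{\sigma^2}+\frac{\norm v^2}{t}=\frac{\norm x^2}{\sigma^2+t}.$$
Hence $H^{[t]}_\lambda\le H_\lambda(N(\norm x,\sigma^2+t)\|N(0,\sigma^2+t))$. Affine functions $a$ in Lemma~\ref{lem:dual} give the reverse inequality. The last assertion follows by applying (2) and (1) alternately, starting from the final step of $P$.
\end{proof}

The earlier bounds correspond to particular shifts. Let $\alpha$ be the law of a pair $(X,X')$ with $X\sim\mu$ and $X'\sim\mu'\ll\nu$, and let $\beta(dx,dy)=\nu(dy)\alpha(dx\mid y)$. Using this shift for every $\lambda$ gives, for $q>1$,
$$e^{(q-1)R_q^{[t]}(\mu\|\nu)}\le\ee\Big[\Big(\frac{d\mu'}{d\nu}(X')\Big)^{q-1}e^{q(q-1)\norm{X-X'}^2/2t}\Big].$$
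If $\norm{X-X'}\le w$ almost surely, we recover the bound $R_q(\mu'\|\nu)+qw^2/2t$ of \cite{FMTT}. If $\ee e^{\norm{X-X'}^2/w^2}\le2$ and $q(q-1)w^2\le t$, then Cauchy--Schwarz and Jensen give the Orlicz--Wasserstein bound $R_{2q-1}(\mu'\|\nu)+qw^2\log2/2t$, of the kind proved in \cite{AC}.

The latter can be far from the truth. Take $t=1$, $q=2$, $\nu=\delta_0$ and $\mu=(1-\eta)\delta_0+\eta\delta_x$ with $\norm x=1$. The bound is finite only if $\mu'=\delta_0$, and it is then at least $\log2/\log(1+1/\eta)$. In Lemma~\ref{lem:dual}, however, affine functions are optimal for this pair, so $R_2^{[1]}(\mu\|\nu)=\log(1+(e-1)\eta^2)$.

\section{The lower bound}

We start with a way to estimate a function whose slope is unbounded. The idea is to release the function together with a bound on its own slope, as in smooth sensitivity \cite{NRS}. We obtain the pair from quadratic inf- and sup-convolutions, in the manner of Lasry and Lions \cite{LL}. The useful observation is that this pair is a Lipschitz map into the Grushin plane.

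\begin{lemma}\label{lem:locate}
Let $g_-,g_+:\X\to\R$ satisfy $g_-(x)\le g_+(y)+C_0\norm{x-y}^2$ for all $x,y$, where $C_0>0$. There are functions $s:\X\to\R$ and $\Lambda:\X\to[1,\infty)$, a map $\phi:\X\to\R^3$ and a Borel function $\hat s:\R^3\to\R$ such that, with $C$ depending only on $C_0$:
\begin{enumerate}
\item $g_-+\frac12(\Lambda^2-1)\le s\le g_+-\frac12(\Lambda^2-1)$;
\item $\Lambda$ and $\phi$ are $C$-Lipschitz, and $|s(x)-s(y)|\le C\norm{x-y}(\Lambda(y)+\norm{x-y})$;
\item $|\hat s(\phi(x)+g)-s(x)|\le(\Lambda(x)^2+\norm g^2)/100$ for all $x\in\X$ and $g\in\R^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale the metric so that $C_0=1$, and put
$$A(x)=\inf_y\big[g_+(y)+4\norm{x-y}^2\big],\qquad B(x)=\sup_{y'}\big[g_-(y')-4\norm{x-y'}^2\big].$$
By hypothesis, the first bracket exceeds the second by at least $2\norm{x-y}^2+2\norm{x-y'}^2$. So $g_-\le B\le A\le g_+$, and (1) holds with $s=(A+B)/2$ and $\Lambda^2=1+A-B$. The same inequality shows that nearly optimal $y,y'$ lie within $\Lambda(x)/\sqrt2$ of $x$. Use them as competitors at a point $x'$ with $\norm{x-x'}=D$. This gives
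$$A(x')\le A(x)+6\Lambda(x)D+4D^2,\qquad B(x')\ge B(x)-6\Lambda(x)D-4D^2.$$
Hence $\Lambda(x')^2\le(\Lambda(x)+6D)^2$. Exchanging $x$ and $x'$, we get the claims about $\Lambda$ and $s$ in (2).

Let $z(x)=(\Lambda(x),s(x))$. Either $|s(x)-s(x')|\le CD\Lambda(x)$ or $|s(x)-s(x')|\le CD^2$, and in both cases $\varrho(z(x),z(x'))\le CD$. So $\phi=L\,\iota\circ z$ is Lipschitz, where $L$ is a constant to be chosen. Given a point of $\R^3$, choose a nearest point $L\iota(\hat z)$ of $L\iota(\R^2)$ in a Borel way, and let $\hat s$ be the second coordinate of $\hat z$. At the point $\phi(x)+g$ we have $\norm{L\iota(\hat z)-\phi(x)}\le2\norm g$, so $\varrho:=\varrho(\hat z,z(x))\le C\norm g/L$. By the definition of $\varrho$,
$$|\hat s-s|\le\varrho\big(2\Lambda+\varrho+\sqrt{|\hat s-s|}\big),\qquad\text{and so}\qquad|\hat s-s|\le4\Lambda\varrho+3\varrho^2.$$
This gives (3) for large $L$.
\end{proof}

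Most of this section is devoted to the next lemma.

\begin{lemma}\label{lem:key}
There is a universal constant $C$ with the following property. Let $1\le\lambda_1<\dots<\lambda_m$ and $w_1,\dots,w_m>0$, and let $u_i=e^{-b_i^2}$, where each $b_i:\X\to[0,\infty)$ is $1$-Lipschitz. Put $f(L)=\sum_iw_i(L-\lambda_i)_+$. Then
$$\sum_iw_i\big(\mu(u_i)-\lambda_i\nu(u_i)\big)\le C\sup_\phi D_f\big(\phi_\#\mu*N(0,I_7)\,\big\|\,\phi_\#\nu*N(0,I_7)\big),$$
where $\phi$ ranges over the $C$-Lipschitz maps $\X\to\R^7$.
\end{lemma}

We prepare the proof. By extending the $b_i$, we may assume that $\X$ is a Banach space. For a locally Lipschitz function $h$, a bound on $|\nabla h|$ will mean a bound, almost everywhere, on its derivative along every unit-speed line. Let $n_0$ be a large universal integer. Replacing $b_i$ by $(b_i^2+n_0)^{1/2}$ multiplies the left side by $e^{-n_0}$, so we may assume $b_i^2\ge n_0$. Until the end of the proof, $C$ denotes universal constants that do not depend on $n_0$.

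Let $\tb=\sum_iw_i$, and split $[0,\tb]$ into consecutive intervals of lengths $w_1,\dots,w_m$. For $\theta$ in the $i$th interval write $u_\theta,b_\theta,\lambda_\theta$ for $u_i,b_i,\lambda_i$. For $T\in[0,\tb]$ put
\begin{equation}\label{eq:F}
F(T)=\int_0^T\lambda_\theta\,d\theta=\lambda_1T+\int(T-\theta)_+\,\Delta(d\theta),\qquad
\Gamma(T)=\int_{(0,T)}\theta\,\Delta(d\theta),
\end{equation}
where the measure $\Delta$ on $(0,\tb)$ records the jumps of $\lambda_\theta$. Since $TL-F(T)\le f(L)$, every statistic $T$ with values in $[0,\tb]$ satisfies
\begin{equation}\label{eq:var}
D_f(P\|Q)\ge\ee_PT-\ee_QF(T).
\end{equation}
So we look for an exactly unbiased estimator of $\int u_\theta(x)\,d\theta$ whose expected $F$-cost is at most $\int\lambda_\theta u_\theta(x)\,d\theta$ at every $x$. We will split $u_\theta$ into pieces $v_{n,\theta}$ of size $O(e^{-n})$ and use one map for each $n\ge n_0$. Three of its coordinates estimate the size of the piece. Three more cap the estimate so that it rarely crosses a large jump of $\lambda_\theta$. The last one tosses a coin that removes the bias.

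Fix $n\ge n_0$, and suppress it from the notation where possible. Define
$$r_\theta=\max(b_\theta^2,n),\qquad Z_\gamma(x)=\int_0^\tb e^{-\gamma r_\theta(x)}\,d\theta.$$
The function $\sqrt{r_\theta}$ is $1$-Lipschitz. Therefore, for $\gamma,\gamma'\in[2,3]$ with $\gamma'\ge\gamma+0.1$,
\begin{equation}\label{eq:harnack}
e^{-\gamma'r_\theta(x)}\le e^{90\norm{x-y}^2}e^{-\gamma r_\theta(y)},\qquad Z_{\gamma'}\le e^{-(\gamma'-\gamma)n}Z_\gamma.
\end{equation}
Apply Lemma~\ref{lem:locate} to $(\log Z_{2.3},\log Z_{2.2})$ to get $s,\Lambda,\phi_1,\hat s_1$. Apply it to $(\log Z_{2.1},\log Z_2)$ to get functions $s',\Lambda'$. Thus
\begin{equation}\label{eq:between}
Z_{2.3}\,e^{(\Lambda^2-1)/2}\le e^s\le Z_{2.2}\,e^{-(\Lambda^2-1)/2},\qquad
Z_{2.1}\,e^{(\Lambda'^2-1)/2}\le e^{s'}\le Z_2.
\end{equation}
Let $\gamma(x)\in[2,2.1]$ be the solution of $Z_\gamma(x)=e^{s'(x)}$, and let $\pi_\theta=e^{-\gamma r_\theta-s'}$. This is a probability density in $\theta$. By the implicit function theorem, $\gamma$ is a smooth function of $s'$ and of the finitely many $r_\theta$. Differentiating $\int\pi_\theta\,d\theta=1$ gives
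$$|\nabla\gamma|\int r_\theta\pi_\theta\,d\theta\le|\nabla s'|+2\gamma\int\sqrt{r_\theta}\,\pi_\theta\,d\theta,$$
and so $|\nabla\gamma|\le C\Lambda'$. Finally put
$$\ell=e^{1.6n+s},\qquad\tau=\ell\,e^{(\Lambda^2+n)/10},\qquad
\Sigma=e^{s-\Lambda^2/100}\int_{[\tau,\tb)}\Big(\int_\theta^\tb\pi_\eta\,d\eta\Big)\Delta(d\theta).$$
Since $Z_{2.2}\le\tb e^{-2.2n}$, we have $\ell\le\tau\le\tb$. The following estimate allows us to build the cap.

\begin{lemma}\label{lem:cap}
For all $x,y$, we have $\Gamma(\ell(x))\le e^{C\norm{x-y}^2}\big(\Gamma(\tau(y))+\Sigma(y)\big)$.
\end{lemma}

\begin{proof}
Let $D=\norm{x-y}$, and suppose $\tau(y)\le\theta<\ell(x)$. Then
$$(\Lambda(y)^2+n)/10\le s(x)-s(y)\le CD(\Lambda(y)+D).$$
So each of $\Lambda(y)^2$, $n$ and $s(x)-s(y)$ is at most $CD^2$, and consequently
$$\theta\le e^{CD^2}e^{s(y)-\Lambda(y)^2/100}.$$
Next, $Z_{2.2}(x)\ge e^{s(x)}>\theta e^{-1.6n}$, while $[0,\theta]$ contributes at most $\theta e^{-2.2n}$ to $Z_{2.2}(x)$. By \eqref{eq:harnack},
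$$J:=\int_\theta^\tb e^{-\gamma(y)r_\eta(y)}\,d\eta\ \ge\ e^{-90D^2}\int_\theta^\tb e^{-2.2r_\eta(x)}\,d\eta\ \ge\ \theta e^{-CD^2}.$$
Hence $\int_\theta^\tb\pi_\eta(y)\,d\eta\ge J/(J+\theta)\ge e^{-CD^2}$. Together these bounds give
$$\theta\le e^{CD^2}e^{s(y)-\Lambda(y)^2/100}\int_\theta^\tb\pi_\eta(y)\,d\eta.$$
Integrate against $\Delta$ over $[\tau(y),\ell(x))$ and add $\Gamma(\tau(y))$.
\end{proof}

Fix $\delta>0$. By Lemma~\ref{lem:cap}, Lemma~\ref{lem:locate} applies to
$$g_-=\log(\delta+\Gamma(\ell)),\qquad g_+=\log(\delta+\Gamma(\tau)+\Sigma),$$
and gives $\phi_2,\hat s_2$. Suppose we observe $Y_j=\phi_j(x)+G_j$ for $j=1,2$, with independent $G_j\sim N(0,I_3)$. Define
$$S_0=e^{1.6n+\hat s_1(Y_1)},\qquad\Theta=\max\{T\in[0,\tb]:\Gamma(T)\le e^{\hat s_2(Y_2)+1}\},\qquad S=\min(S_0,\Theta).$$
The maximum exists because $\Gamma$ is left-continuous. By Lemma~\ref{lem:locate}, $\hat s_2(Y_2)$ lies within $(1+\norm{G_2}^2)/100$ of $[g_-(x),g_+(x)]$. In particular $\Theta\ge\ell$ when $\norm{G_2}\le9$. So, at every $x$,
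\begin{gather}
\pp\big(S\ge\ell e^{-1-\Lambda^2/100}\big)\ge\tfrac12,\qquad
\big(\ee S_0^{10}\big)^{1/10}\le C\ell e^{\Lambda^2/100},\label{eq:S}\\
\ee\,\Gamma(\Theta)\le C\big(\delta+\Gamma(\tau)+\Sigma\big).\label{eq:Theta}
\end{gather}
The mean $M(x)=\ee S$ satisfies
\begin{equation}\label{eq:M}
C^{-1}\ell e^{-\Lambda^2/100}\le M\le C\ell e^{\Lambda^2/100},\qquad|\nabla\log M|\le C\Lambda.
\end{equation}
The first claim follows from \eqref{eq:S}. For the second, $\log M$ is a smooth function of $(\phi_1(x),\phi_2(x))$ with gradient $\ee[SG]/M$, where $G=(G_1,G_2)$. The Gibbs variational principle with a linear test function, followed by Jensen's inequality, gives
$$\frac12\norm{\frac{\ee[SG]}M}^2\le\ee\Big[\frac SM\log\frac SM\Big]\le\log\frac{\ee S^2}{M^2}\le C\Lambda^2.$$

We can now split the functions $u_\theta$. Restoring the index $n$, with all sums over $n\ge n_0$, put
$$v'_{n,\theta}=e^{-0.6n}M_n\pi_{n,\theta},\qquad
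v''_{n,\theta}=\Big(u_\theta-\sum_kv'_{k,\theta}\Big)\frac{e^{2n-3r_{n,\theta}}}{\sum_ke^{2k-3r_{k,\theta}}},\qquad
v_{n,\theta}=v'_{n,\theta}+v''_{n,\theta}.$$
Then $\sum_nv_{n,\theta}=u_\theta$. The purpose of $v'$ is to keep the coin from being too unlikely.

\begin{lemma}\label{lem:split}
If $n_0$ is large, then for each $n\ge n_0$ we have $0\le v'_\theta\le v_\theta\le Ce^{-r_\theta}$. Moreover $p:=M^{-1}\int_0^\tb v_\theta\,d\theta$ satisfies
$$e^{-0.6n}\le p\le e^{-0.2n},\qquad|\nabla\log p|\le C\sqrt n.$$
\end{lemma}

\begin{proof}
By \eqref{eq:M}, \eqref{eq:between} and $Z_{2.2}\le e^{-0.1n}Z_{2.1}$,
$$v'_\theta\le Ce^{0.9n-2r_\theta-(\Lambda^2+\Lambda'^2)/3},\qquad|\nabla\log v'_\theta|\le C(\Lambda+\Lambda')r_\theta.$$
Thus $v'_\theta+|\nabla v'_\theta|\le Cr_\theta e^{0.9n-2r_\theta}$. The sum of these bounds over $n$ is at most $Cb_\theta^2e^{-1.1b_\theta^2}$, which is at most $u_\theta/2$ since $b_\theta^2\ge n_0$. So the first factor of $v''_\theta$ lies in $[u_\theta/2,u_\theta]$, and its logarithmic gradient is at most $5b_\theta$. The denominator of $v''_\theta$ is at least $u_\theta/e$, as the term $k=\lceil b_\theta^2\rceil$ shows, and each of its terms has logarithmic gradient at most $6b_\theta$. Therefore
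$$0<v''_\theta\le e^{1+2n-3r_\theta},\qquad|\nabla\log v''_\theta|\le C\sqrt{r_\theta}.$$
Since $r_\theta\ge n$, the first claim follows.

Write $p=e^{-0.6n}+\xi$ with $\xi=M^{-1}\int v''_\theta\,d\theta$. From \eqref{eq:between} and \eqref{eq:M} we get $Z_{2.3}/M\le Ce^{-1.6n-\Lambda^2/3}$. As $Z_3\le e^{-0.7n}Z_{2.3}$, it follows that $\xi\le Ce^{-0.3n-\Lambda^2/3}$, which gives the bounds on $p$. Next,
$$|\nabla\xi|\le C\Lambda\xi+\frac CM\int\sqrt{r_\theta}\,v''_\theta\,d\theta.$$
The first term is at most $C\sqrt n\,\xi$ if $\Lambda^2\le2n$, and at most $Ce^{-0.8n}$ otherwise. In the second, the $\theta$ with $r_\theta\le2n$ contribute at most $C\sqrt n\,\xi$. For the other $\theta$ we have $\sqrt{r_\theta}\,v''_\theta\le Ce^{0.8n-2.3r_\theta}$, so they contribute at most $Ce^{0.8n}Z_{2.3}/M\le Ce^{-0.8n}$. Hence $|\nabla p|\le C\sqrt n\,p$.
\end{proof}

By construction $p\,\ee S=\int v_\theta\,d\theta$. It remains to compare the costs, and here no multiplicative constant can be afforded.

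\begin{lemma}\label{lem:cost}
If $n_0$ is large, then for each $n\ge n_0$ and at every $x$,
$$p\,\ee F(S)\le\int_0^\tb\lambda_\theta v_\theta\,d\theta+C\delta e^{-n}.$$
\end{lemma}

\begin{proof}
Since the means agree, \eqref{eq:F} gives $p\,\ee F(S)-\int\lambda_\theta v_\theta\,d\theta=\int I(\theta)\,\Delta(d\theta)$, where
$$I(\theta)=p\,\ee(S-\theta)_+-\int_\theta^\tb v_\eta\,d\eta=\int_0^\theta v_\eta\,d\eta-p\,\ee\min(S,\theta).$$

For $\theta<\tau$ we use the second form. Put $h=\min(\theta,\ell e^{-\Lambda^2/100})$, so that $\ee\min(S,\theta)\ge h/C$ by \eqref{eq:S}. Lemma~\ref{lem:split} gives $\int_0^\theta v_\eta\,d\eta\le Ce^{-n}\theta$. Also $Z_3\le C\ell e^{-2.3n-\Lambda^2/2}$ by \eqref{eq:harnack} and \eqref{eq:between}, so H\"older's inequality gives
$$\int_0^\theta v_\eta\,d\eta\le C\tau^{2/3}Z_3^{1/3}\le C\ell e^{-0.7n-\Lambda^2/10}.$$
Together, $\int_0^\theta v_\eta\,d\eta\le Ce^{-0.7n}h\le Ce^{-0.1n}ph$. So $I(\theta)\le-ph/C$ for large $n_0$. As $h\ge\theta e^{-0.11\Lambda^2-0.1n}$, we obtain
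\begin{equation}\label{eq:low}
\int_{(0,\tau)}I\,d\Delta\le-C^{-1}p\,e^{-0.11\Lambda^2-0.1n}\,\Gamma(\tau).
\end{equation}

For $\theta\ge\tau$ we use the first form. By the independence of $S_0$ and $\Theta$, and by \eqref{eq:S},
$$\ee(S-\theta)_+\le\theta^{-9}\,\ee S_0^{10}\;\pp(\Theta>\theta)\le Ce^{-0.9\Lambda^2-n}\,\theta\,\pp(\Theta>\theta).$$
The integral of $\theta\,\pp(\Theta>\theta)$ against $\Delta$ is $\ee\,\Gamma(\Theta)$. Also $v_\eta\ge v'_\eta\ge C^{-1}e^{n+s-\Lambda^2/100}\pi_\eta$ by \eqref{eq:M}. With \eqref{eq:Theta}, this yields
\begin{equation}\label{eq:high}
\int_{[\tau,\tb)}I\,d\Delta\le Cp\,e^{-0.9\Lambda^2-n}\big(\delta+\Gamma(\tau)+\Sigma\big)-C^{-1}e^n\,\Sigma.
\end{equation}
Add \eqref{eq:low} and \eqref{eq:high}. For large $n_0$, the total coefficients of $\Gamma(\tau)$ and $\Sigma$ are negative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For each $n\ge n_0$ put $\kappa=e^{0.1n}p\le e^{-0.1n}$ and $\phi_3=\Phi^{-1}(\kappa)$. Then $\phi_3\le-\sqrt n/C$. By Mills' inequality $z\Phi(-z)\le\Phi'(z)$ and Lemma~\ref{lem:split},
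$$|\nabla\phi_3|\le\frac{|\nabla\log p|}{|\phi_3|}\le C.$$
So $\phi=(\phi_1,\phi_2,\phi_3)$ is a $C$-Lipschitz map into $\R^7$. From the observation $(Y_1,Y_2,Y_3)=\phi(x)+N(0,I_7)$, form $T=S\,\mathbf 1\{Y_3\ge0\}$. The indicator is independent of $S$ and has mean $\kappa(x)$. By Lemma~\ref{lem:cost}, at every $x$,
$$e^{-0.1n}\,\ee T=\int v_{n,\theta}\,d\theta,\qquad e^{-0.1n}\,\ee F(T)\le\int\lambda_\theta v_{n,\theta}\,d\theta+C\delta e^{-n}.$$
Let $\mathcal E$ be the supremum in the statement of the lemma. By \eqref{eq:var},
$$\int_0^\tb\big(\mu(v_{n,\theta})-\lambda_\theta\,\nu(v_{n,\theta})\big)\,d\theta\le e^{-0.1n}\mathcal E+C\delta e^{-n}.$$
Sum over $n$, use $\sum_nv_{n,\theta}=u_\theta$, and let $\delta\downarrow0$.
\end{proof}

A separation argument now produces one random map that works for all $\lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale the metric so that $t=1/2$. Let $\mathcal V$ consist of the constants $0$ and $1$, together with all $u:\X\to(0,1)$ for which $\sqrt{\log(1/u)}$ and $\sqrt{\log(1/(1-u))}$ are $1$-Lipschitz. Put
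$$V_\lambda(\mu\|\nu)=\sup_{u\in\mathcal V}\big(\mu(u)-\lambda\nu(u)\big)-(1-\lambda)_+.$$
Suppose $K$ is $t$-regular and $u(x)=K(x,A)$ is not identically zero. H\"older's inequality and \eqref{eq:regular} show that $u=e^{-b^2}$, where $b\ge0$ is finite and
$$b(y)^2\le\inf_{q>1}\Big[\frac q{q-1}b(x)^2+q\norm{x-y}^2\Big]=\big(b(x)+\norm{x-y}\big)^2.$$
(For diffusions this Lipschitz property is an observation of Hino; see \cite{BGL}.) The same applies to $1-u$, so $u\in\mathcal V$ and $H_\lambda(\mu K\|\nu K)\le V_\lambda$. The kernels $x\mapsto N(a(x),t)$ with $1$-Lipschitz $a$ are $t$-regular, so $H_\lambda^{[t]}\le V_\lambda$ by Lemma~\ref{lem:dual}. In view of \eqref{eq:rep}, it suffices to find a random $\phi$ with
\begin{equation}\label{eq:goal}
\ee_\phi\,H_\lambda(\mu^\phi\|\nu^\phi)\ge c\,V_\lambda(\mu\|\nu)\qquad\text{for all }\lambda>0.
\end{equation}

Let $\mathcal L$ be the set of $1$-Lipschitz maps $\X\to\R^7$ that vanish at a fixed point. It is compact and metrizable under pointwise convergence. The quantity $H_\lambda(\mu^\phi\|\nu^\phi)$ is jointly continuous in $(\phi,\mu,\nu)$, because Gaussian convolution turns weak convergence into convergence in total variation. Divide the maps of Lemma~\ref{lem:key} by $C$ and use data processing. For a small universal $c$, this gives
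$$\max_{\phi\in\mathcal L}\sum_iw_iH_{\lambda_i}(\mu^\phi\|\nu^\phi)\ge2c\sum_iw_iV_{\lambda_i}(\mu\|\nu)$$
for all finite families $\lambda_i\ge1$ and $w_i\ge0$. As the law of $\phi$ varies, the vectors $(\ee_\phi H_{\lambda_i}(\mu^\phi\|\nu^\phi))_i$ form a compact convex set. By the last display, no hyperplane strictly separates this set from the orthant $\prod_i[2cV_{\lambda_i},\infty)$, so the two meet. The laws on $\mathcal L$ form a compact space. By the finite intersection property, one of them satisfies $\ee_\phi H_\lambda(\mu^\phi\|\nu^\phi)\ge2cV_\lambda$ for all $\lambda\ge1$. Both $H$ and $V$ obey the identity $V_\lambda(\mu\|\nu)=\lambda V_{1/\lambda}(\nu\|\mu)$, so exchanging $\mu$ and $\nu$ gives a second law that works for all $\lambda\le1$. The equal mixture of the two satisfies \eqref{eq:goal}.

For the adaptive statement, apply \eqref{eq:goal} in each round to the conditional laws $\mu_\omega,\nu_\omega$ of the point given the transcript $\omega$ so far. The law of $\phi$ can be chosen as a Borel function of these, since \eqref{eq:goal} defines a closed relation with nonempty compact fibers. Let $g,g'$ be densities of $\omega$ after $j$ rounds under the two hypotheses, and put $h_j=\int(g-\lambda g')_+$. Use \eqref{eq:goal} at the level $\lambda g'/g$, multiply by $g$ and integrate. For every $u\in\mathcal V$,
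$$h_{j+1}\ge(1-c)h_j+c\int\big(g\,\mu_\omega(u)-\lambda g'\nu_\omega(u)\big)=(1-c)h_j+c\big(\mu(u)-\lambda\nu(u)\big).$$
Since $h_0=(1-\lambda)_+$, induction gives $h_k-(1-\lambda)_+\ge(1-(1-c)^k)V_\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:main} with $t/c$ in place of $t$, and regard $\R^7$ as a subspace of $\R^d$. Noise in the other coordinates does not change the divergence. A supremum is at least an average, so $\sup_PD_f(\mu P\|\nu P)\ge cD_f^{[t/c]}(\mu\|\nu)$ over one-step iterations. This settles $q=1$. For $q>1$, use $\log(1+cD)\ge c\log(1+D)$ and $\log(1+cD)\ge\log(1+D)+\log c$.
\end{proof}

\section{The case of one coordinate}\label{sec:one}

Lemma~\ref{lem:dual} might suggest that a real-valued statistic is enough in Theorem~\ref{thm:main}. This fails already for $\chi^2=e^{R_2}-1$, whatever the constant.

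\begin{theorem}
For every $c>0$ there are an integer $m$ and probability measures $\mu,\nu$ on $\R^m$ such that
$$\sup_\phi\chi^2\big(\phi_\#\mu*N(0,c)\,\big\|\,\phi_\#\nu*N(0,c)\big)<c\,\chi^2\big(\mu*N(0,I_m)\,\big\|\,\nu*N(0,I_m)\big),$$
where $\phi$ ranges over the $1$-Lipschitz functions $\R^m\to\R$.
\end{theorem}

\begin{proof}
Take points $x_1,\dots,x_m$ at mutual distance $10\sqrt m$, with masses $\mu_k\propto2^{-k}$ and $\nu_k\propto4^{-k}$. Then $1/4\le\mu_k^2/\nu_k\le4/3$. Standard Gaussian noise carries $x_j$ into the Voronoi cell of a given other point with probability at most $e^{-12m}$. After convolution, the cell of $x_k$ therefore has mass at least $\mu_k/2$ under the first law and at most $2\nu_k$ under the second. So the divergence on the right is at least $m/32-1$.

The values $\phi(x_k)$ lie in an interval of length $10\sqrt m$. Split them into at most $1+10\sqrt{m/c}$ groups of diameter at most $\sqrt c$, and let $g_k$ be the density of $N(\phi(x_k),c)$. If $j$ is the least index of a group $J$, then $\int g_k^2/g_j\le e$ for $k\in J$. By Minkowski's inequality,
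$$\int\frac{(\sum_{k\in J}\mu_kg_k)^2}{\sum_{k\in J}\nu_kg_k}\le\int\frac{(\sum_{k\in J}\mu_kg_k)^2}{\nu_jg_j}\le\frac{e\,(2\mu_j)^2}{\nu_j}\le15.$$
The function $(a,b)\mapsto a^2/b$ is subadditive, so the left side of the theorem is at most $15(1+10\sqrt{m/c})$. It remains to take $m$ large.
\end{proof}

\subsection*{Note:}
The constant $c$ given by the proof is very small, and we have not tried to optimize it. We do not determine the least number of coordinates in Theorem~\ref{thm:main}, which lies between $2$ and $7$. This note was written by Claude, an AI system.

\end{document}
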